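\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\epsilon}
\newcommand{\piE}{\pi^{\mathsf E}}
\newcommand{\pib}{\pi^{\mathsf b}}
\newcommand{\db}{d^{\mathsf b}}
\newcommand{\dH}{d_{\mathsf H}}
\newcommand{\hJ}{\widehat J}
\newcommand{\hpi}{\widehat\pi}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\MDPR}{MDP$\backslash$R}
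\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\supp}{supp}

\title{Do Learned Rewards Need Memory?\\ The Price of Inverse Reinforcement Learning\\ under Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse Reinforcement Learning (IRL) should produce a reward that can be optimized later, in an environment the learner has never seen. Zhao, Wang and Bai showed that pessimism gives such a reward in tabular problems, at a cost comparable to that of standard offline RL. They left function approximation open.

We show that for general model classes the comparison with standard RL depends on the \emph{memory of the learned reward}, even though the true reward is Markov. Consider $N$ models, $S$ states, $K$ episodes of data, coverage coefficient $C$ and error $\eps$, with horizon three and two actions. Then
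\[
\Theta\left(\frac{\log N\cdot\log S}{\eps\,\log\big(K/(C\log N)\big)}\right)
\]
bits of memory are necessary and sufficient. This holds from the standard RL sample size $K\asymp C\log N/\eps^2$ up to sample sizes polynomial in $\min\{N,S\}$. Thus IRL with Markov rewards is exponentially harder than standard RL, and a reward that remembers a short stretch of its history closes the gap. The upper bound extends to every horizon and action set. At constant error, the lower bound persists for bounded rewards and approximate planners when the test environment is fixed in advance.
\end{abstract}

\section{Introduction}

Inverse Reinforcement Learning (IRL) infers rewards from the behavior of an expert \cite{NR}. The main reason to learn a reward rather than a policy is reuse: a reward can be handed to a planner in a new environment. The planner will exploit any state whose reward is overestimated, so small error on the training distribution is not enough.

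Zhao, Wang and Bai \cite{ZWB} resolved this difficulty for tabular problems. Their estimated rewards are \emph{monotone}, meaning that they never exceed the true ones, and they are accurate wherever the data has coverage. A planner using such a reward competes with every covered policy in every target environment. The rate resembles that of offline RL, which led them to conclude that IRL is not much harder than standard RL.

Two obstacles stand in the way of extending this conclusion to function approximation. First, offline RL with a class of $N$ models reaches sample complexity $O(\log N)$ by being {\bf pessimistic about whole policies} \cite{US}. This requires knowing where the policies will run, which an IRL learner does not. Second, ruling out pointwise bonuses would not settle the matter, because {\bf a useful reward need not be monotone or Markov}. We therefore ask:

\begin{center}
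\textbf{What must a learned reward look like for IRL to be as easy as standard RL?}
\end{center}

We allow the learned reward to be any finite-state machine, and determine how many bits of state it needs. Our results are the following.
\begin{itemize}
\item We judge a learned reward by the true value of the policies that maximize it. The guarantee of \cite{ZWB} implies this criterion, so our lower bounds also apply to theirs (Section~\ref{sec:metric}).
\item We give an algorithm, \textsc{Block Pessimism}, that attains the offline RL rate $O(C\log N/\eps^2)$ on every finite class. Its memory shrinks as the dataset grows (Section~\ref{sec:upper}).
\item Our main result is a lower bound that matches this memory up to a constant factor, jointly in $N,S,K,C$ and $\eps$. It holds with known source dynamics, deterministic experts, unbounded learned rewards and deployments of any length (Section~\ref{sec:lower}). For $N=S=2^d$ and constant $C,\eps$, standard RL needs $O(d)$ episodes, a Markov reward needs $2^{\Omega(d)}$, and any learner with $\mathrm{poly}(d)$ episodes needs $\Omega(d^2/\log d)$ bits.
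\item At constant error, the same memory is needed by bounded rewards and approximate planners when the target is chosen before the data and has i.i.d.\ states (Section~\ref{sec:fixed}).
\end{itemize}

\subsection{Related work}

\textbf{Theory of IRL}~~Sample complexity bounds for feasible reward sets were developed in \cite{MRCR,MLR,LKR,ZWB,LMMa} for tabular problems. Lazzati, Mutti and Metelli \cite{LMMb} showed that estimating the feasible set of a linear MDP can take $\Omega(S)$ samples, and proposed to classify given rewards instead. We keep the goal of producing a transferable reward and enlarge the space of outputs.

\textbf{Pessimism and one-sided learning}~~Pessimism over a confidence set is standard in offline RL \cite{XCJMA,ZWBr,US}, and our upper bound uses the likelihood-based set of \cite{US}. The high cost of \emph{pointwise} one-sided guarantees is familiar from reliable learning \cite{RS,Kiv}. In particular, Balcan et al.\ \cite{BBLS} show that learning a sound verifier can take a number of samples linear in the class size, and Hanneke, Wang and Xu \cite{HWX} relate pessimistic rewards to the closure algorithm. The memoryless end of our tradeoff is an instance of this phenomenon. The tradeoff itself is, to our knowledge, new.

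\textbf{Rewards with memory}~~Reward machines \cite{TKVM} are usually motivated by tasks that Markov rewards cannot express \cite{Abel}. Here the task is Markov and the reason for memory is statistical. Apprenticeship learning also changes the reward in response to the agent \cite{SS}, through a learner that stays in the loop.

\textbf{Memory lower bounds}~~Time--space tradeoffs for learning \cite{Raz16,Raz17,GRT,GKR} and for prediction with experts \cite{WZZ} restrict the memory of the learner. Our learner is unrestricted, and we count only the working memory of its output. Our main lower bound is a cut-and-paste argument in the tradition of deterministic streaming bounds. The proof for fixed targets adapts the truncation and high-moment method of \cite{Raz17,GRT}.

\section{Preliminaries}

\textbf{MDPs without reward}~~An \MDPR{} has a finite state space $\cS$ of size $S$, a finite action space $\cA$, a horizon $H$, and dynamics $\PP$. The dynamics consist of an initial distribution and kernels $\PP_h(\cdot|s,a)$. Policies may depend on the history unless stated otherwise. Logarithms are natural unless a base is shown.

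\textbf{Distances}~~We write $\dH^2(p,q)=\sum_z(\sqrt{p(z)}-\sqrt{q(z)})^2$. The total variation distance satisfies $\mathrm{TV}\le\dH$.

\subsection{Inverse Reinforcement Learning}

An IRL problem $M=(\PP,\piE)$ consists of dynamics and a Markov expert policy. Let $\Theta$ be the set of parameters $\theta=(V,A)$ with $|V_h|\le H-h+1$ and $0\le A_h\le H-h+1$, and set $V_{H+1}=0$. The \emph{reward mapping} of \cite{ZWB} sends $\theta$ to
\begin{equation}\label{eq:map}
r^{M,\theta}_h(s,a)=-A_h(s,a)\ind{a\notin\supp\piE_h(\cdot|s)}+V_h(s)-[\PP_hV_{h+1}](s,a).
\end{equation}
These rewards make the expert optimal and lie in $[-3H,3H]$.

Function approximation is modeled by a known class $\cF$ of at most $N\ge2$ IRL problems, which contains the true problem $M^\star$. We assume no other structure.

\section{Performance metrics for learned rewards}\label{sec:metric}

\subsection{Reward machines and safe transfer}

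Let $\pib$ be the Markov policy that collects the data, and let $\db_h(s,a)$ be its visitation distribution in $M^\star$. The learned reward will be used for $T$ rounds of $H$ steps each.

\begin{definition}[Targets and transferable policies]
A \emph{$T$-round target} is an \MDPR{} on $(\cS,\cA)$ with horizon $TH$, whose steps we index by $(t,h)\in[T]\times[H]$. Given a reward $r$, the true value of a policy is
\[
J(\pi)=J(\pi;r)=\frac1T\,\E_\pi\sum_{t,h}r_h(s_{t,h},a_{t,h}).
\]
The policy is \emph{$C$-transferable} if, for all $t,h,s,a$, almost surely
\[
\Pr{}_\pi\big(s_{t,h}=s,\ a_{t,h}=a\ \big|\ \text{rounds }1,\dots,t-1\big)\le C\,\db_h(s,a).
\]
\end{definition}

For $T=1$ this is the weak transferability of \cite{ZWB}. Running a weakly transferable policy for $T$ independent episodes gives an example for every $T$.

\begin{definition}[Reward machine]
An \emph{$m$-bit reward machine} has at most $2^m$ memory states, one of which is initial. At each step it makes a real payment and updates its memory. Both are arbitrary deterministic functions of the step index, the current memory, and the current state and action. We write $\hJ(\pi)$ for the expected total payment divided by $T$.
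\end{definition}

A Markov reward is a $0$-bit machine. The description of the machine, which may include the whole dataset, does not count toward $m$.

\begin{definition}[Safety]
Fix $T$ and $C$. A machine is \emph{$\eps$-safe} for $r$ if, in every $T$-round target, every maximizer $\hpi$ of $\hJ$ satisfies $J(\hpi)\ge J(\pi)-\eps$ for all $C$-transferable $\pi$.
\end{definition}

\subsection{Implications for planning}

Call a machine \emph{monotone} if its total payment on any state-action sequence is at most the total true reward. Call it \emph{$\eps$-accurate} if $\hJ(\pi)\ge J(\pi)-\eps$ for every $C$-transferable policy in every target. The planning argument of \cite{ZWB} carries over.

\begin{proposition}[Planning with a learned machine]\label{prop:plan}
Suppose a machine is monotone and $\eps$-accurate, and $\hpi$ is $\eps'$-optimal for $\hJ$. Then $J(\hpi)\ge J(\pi)-\eps-\eps'$ for all $C$-transferable $\pi$. In particular, the machine is $\eps$-safe.
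\end{proposition}

Indeed, $J(\hpi)\ge\hJ(\hpi)\ge\hJ(\pi)-\eps'\ge J(\pi)-\eps-\eps'$.

\subsection{Relationship with existing metrics}\label{sec:rel}

The base metric of \cite{ZWB} is $d^\pi(r,\widehat r)=\max_h\E_{s_h\sim\pi}|V_h^\pi(s_h;r)-V_h^\pi(s_h;\widehat r)|$, where $V^\pi_h$ is the value function in the source. If $\widehat r\le r$ pointwise, then $d^{\pib}(r,\widehat r)=\sum_h\E_{\db_h}[r_h-\widehat r_h]$. Hence their guarantee for the behavior policy, at error $\eps/C$, gives a monotone and $\eps$-accurate $0$-bit machine for every $T$. Any lower bound for safety is therefore a lower bound for their criterion.

\section{IRL in the offline setting}

\subsection{Setting}

The learner receives $K$ i.i.d.\ episodes $(s_h,a_h,e_h)_{h\in[H]}$ collected by $\pib$ in $M^\star$. As in \cite{ZWB}, the expert feedback takes one of two forms:
\[
\text{option 1: } e_h\sim\piE_h(\cdot|s_h),\qquad\qquad
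\text{option 2: } e_h=\ind{a_h\in\supp\piE_h(\cdot|s_h)}.
\]
In option 1 the draw is fresh, and we assume that all nonzero action probabilities of the experts in $\cF$ are at least $\Delta$. In option 2 we set $\Delta=1$. The learner returns a machine for each $\theta\in\Theta$ without seeing the target.

\subsection{Algorithm}

Pointwise pessimism charges each step according to the least favorable plausible model. In a large class, almost every state may look bad under \emph{some} plausible model. \textsc{Block Pessimism} requires a single model to account for a whole block of $L$ rounds.

\begin{enumerate}
\item (Confidence set) Let $\mathcal L(M)$ be the log-likelihood under $M$ of the observed initial states, transitions and feedback. With $\beta=\log(2N/\delta)$, set
\[
\cC=\{M\in\cF:\ \mathcal L(M)\ge\textstyle\max_{M'\in\cF}\mathcal L(M')-\beta\}.
\]
\item (Memory) Divide the rounds into consecutive blocks of length $L$, the last possibly shorter. The machine stores the list $z$ of state-action pairs seen so far in the current block.
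\item (Payment) Define
\[
\Phi^\theta(z)=\min_{M\in\cC}\ \sum_{(t,h)\text{ in }z}r_h^{M,\theta}(s_{t,h},a_{t,h}),\qquad \Phi^\theta(\varnothing)=0 .
\]
At each step, append the current pair to $z$ and pay the resulting change in $\Phi^\theta$.
\end{enumerate}

The machine uses $m=LH\lceil\log_2(S|\cA|)\rceil$ bits. Its payments lie in $[-3H,3H]$, since each sum in the minimum changes by at most $3H$ per step.

\subsection{Theoretical guarantee}\label{sec:upper}

The proofs for this subsection are in Appendix~\ref{app:upper}. Define
\[
K_0=10^3\,C\beta\Big(\frac{H^4}{\eps^2}+\frac{H^2}{\Delta\eps}\Big),\qquad
\lambda=\log\frac{K\Delta\eps}{108H^2C\beta},\qquad
L=\Big\lceil\frac{18H^2\log N}{\eps\lambda}\Big\rceil .
\]

\begin{theorem}[Sample and memory complexity of \textsc{Block Pessimism}]\label{thm:upper}
Let $K\ge K_0$. Under either feedback option, with probability at least $1-\delta$, the machine is monotone and $\eps$-accurate for $r^{M^\star,\theta}$, simultaneously for all $\theta\in\Theta$ and all $T\ge L$.
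\end{theorem}

The sample size has the form of the tabular bound in \cite{ZWB}, with $\log N$ in place of $S$ times a log-covering number. Two benchmarks help to interpret it. The first is the usual argument from pessimistic offline RL \cite{US}.

\begin{proposition}[Benchmarks]\label{prop:bench}
With probability at least $1-\delta$, the following hold for all $\theta\in\Theta$ and $T\ge1$.
\begin{enumerate}
\item[(a)] (Standard RL in a known target) If $K\ge K_0$, any maximizer of $\min_{M\in\cC}J(\cdot\,;r^{M,\theta})$ has true value at least that of every $C$-transferable policy, minus $\eps$.
\item[(b)] (Markov rewards) If $K\ge\min\{N,S|\cA|\}\,K_0$, the pointwise minimum $\min_{M\in\cC}r^{M,\theta}$ is monotone and $\eps$-accurate.
\end{enumerate}
\end{proposition}

\subsection{Lower bound}\label{sec:lower}

We measure the amount of data by
\[
R=\frac{K}{C\log N}.
\]
At constant horizon, standard RL succeeds at $R\asymp\eps^{-2}$. By Proposition~\ref{prop:bench}(b), memory is unnecessary once $R$ is larger by a factor $\min\{N,S|\cA|\}$. We work in the range between these, up to the value of the exponent.

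\begin{assumption}[Parameter range]\label{ass:range}
We have $C\ge16$ and $R\ge2$. The number $Z=\min\{N,S\}$ exceeds a sufficiently large absolute constant, and $\max\{R,\log N,\log S\}\le Z^{1/50}$.
\end{assumption}

\begin{theorem}[Memory lower bound]\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Under Assumption~\ref{ass:range}, there is a class of at most $N$ problems with $S$ states, $H=3$, two actions, common dynamics and deterministic experts, together with a parameter $\theta$, for which the following holds with $\pib$ uniform.

Let $1/R\le\eps\le1/100$ and $T\ge1$. Suppose that for every $M^\star$ in the class, a learner using $K$ episodes returns, with probability at least $2/3$, an $m$-bit machine that is $\eps$-safe for $r^{M^\star,\theta}$. Then
\[
m\ge c_0\,\frac{\log N\cdot\log S}{\eps\log R}
\qquad\text{and}\qquad
T\ge c_0\,\frac{\log N}{\eps\log R}.
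\]
This holds under both feedback options, and even if the learner chooses its actions online.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The bound on $m$ does not weaken as $T$ grows. The bound on $T$ says that in short deployments no function of the history is a safe reward, whatever its memory.

Let $m^\star$ be the least $m$ for which every class of size at most $N$ has a learner that returns $\eps$-safe $m$-bit machines with probability $2/3$, for every behavior policy.

\begin{corollary}[The memory--sample tradeoff]\label{cor:law}
Let $H=3$, $|\cA|=2$, $\Delta=1$ and $\eps\le1/100$, and let Assumption~\ref{ass:range} hold. There is an absolute constant $c_1$ such that, if $R\ge c_1/\eps^2$ and $T\ge c_1\log N/(\eps\log R)$, then
\[
m^\star=\Theta\Big(\frac{\log N\cdot\log S}{\eps\log R}\Big).
\]
\end{corollary}

So storing recent states verbatim is optimal, and matching the sample size of standard RL costs $\Theta\big(\log N\log S/(\eps\log(1/\eps))\big)$ bits. At the other extreme, take $N=S=2^d$, $C=16$, $\eps=1/100$ and $R$ close to $2^{d/50}$. Theorem~\ref{thm:lower} shows that Markov rewards need $2^{\Omega(d)}$ episodes, while Proposition~\ref{prop:bench}(a) needs $O(d)$. By Section~\ref{sec:rel}, the tabular guarantee of \cite{ZWB} has no extension to general classes with $\mathrm{poly}(\log N,\log S)$ episodes.

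\section{Transfer to a fixed target}\label{sec:fixed}

\subsection{Setting}

Safety, like monotonicity, concerns all targets at once, and the proof of Theorem~\ref{thm:lower} builds its target after seeing the machine. One might hope that less memory suffices when the target is unknown but fixed in advance. We test this with bounded payments and an approximate planner.

Say that a machine \emph{passes} a target if every $\frac14$-optimal policy $\hpi$ for $\hJ$ satisfies $J(\hpi)\ge J(\pi)-\frac12$ for all $C$-transferable $\pi$.

\subsection{Lower bound}

\begin{theorem}[Memory lower bound for fixed targets]\label{thm:fixed}
Take the class and parameter of Theorem~\ref{thm:lower}, and let $T\le Z^{1/50}$. Suppose a learner uses $K$ episodes and returns an $m$-bit machine with payments in $[-3H,3H]$. Suppose that for each fixed $M^\star$ and each fixed $T$-round target, the machine passes with probability at least $5/6$. Then
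\[
m=\Omega\Big(\frac{\log N\cdot\log S}{\log R}\Big).
\]
It suffices to consider targets in which the first action selects one of two distributions, and each round then draws a state independently from it.
\end{theorem}

The proof is in Appendix~\ref{app:fixed}. Theorem~\ref{thm:upper} with $\eps=1/4$ and Proposition~\ref{prop:plan} match this bound whenever $T\ge L$ and $R$ exceeds a large constant.

\section{Conclusion}

Under general function approximation, IRL can be as sample-efficient as standard offline RL, but only if the learned reward has memory. We determined the required memory up to a constant factor.

Several questions remain. We have not matched the dependence on $H$, and \textsc{Block Pessimism} is not computationally efficient in general. The factor $1/\eps$ is proved only for the guarantee that is uniform over targets. Finally, our lower bounds concern deterministic machines and use targets whose first action has a lasting effect. Rewards with private randomness, or targets that repeat a single episodic environment, may need less memory.

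\appendix

\section{Technical tools}

Both lemmas are standard (see \cite{US,FKQR}), and we include their short proofs. Let $Q^M$ be the law of one episode, including feedback, when $\pib$ runs in $M$.

\begin{lemma}[Concentration event]\label{lem:mle}
With probability at least $1-\delta$, we have $M^\star\in\cC$ and $\dH^2(Q^M,Q^{M^\star})\le3\beta/K$ for all $M\in\cC$.
\end{lemma}
\begin{proof}
Let $D_M=\mathcal L(M)-\mathcal L(M^\star)$. The behavior policy cancels from the likelihood ratio, so
\[
\E e^{D_M}\le1,\qquad \E e^{D_M/2}=\big(1-\tfrac12\dH^2(Q^M,Q^{M^\star})\big)^K .
\]
By Markov's inequality and a union bound, with probability at least $1-\delta$ every $M$ satisfies $D_M\le\beta$ and $D_M\le2\beta-K\dH^2(Q^M,Q^{M^\star})$. The first inequality gives $M^\star\in\cC$. The second gives the distance bound, because $D_M\ge-\beta$ on $\cC$.
\end{proof}

\begin{lemma}\label{lem:cond}
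Let $p,p'$ be distributions and $W,W'$ kernels, with joint laws $pW$ and $p'W'$. Then $\E_{z\sim p}\dH^2(W(\cdot|z),W'(\cdot|z))\le4\dH^2(pW,p'W')$.
\end{lemma}
\begin{proof}
The left side equals $\dH^2(pW,pW')$. Apply the triangle inequality through $p'W'$, and use $\dH(p'W',pW')=\dH(p',p)\le\dH(p'W',pW)$.
\end{proof}

\section{Proofs of the upper bounds}\label{app:upper}

\subsection{Moment bounds}

Fix a dataset in the event of Lemma~\ref{lem:mle}, and let $M\in\cC$. Let $\xi_h^M(s,a)$ indicate that $a$ lies in exactly one of the expert supports of $M$ and $M^\star$ at $(h,s)$. Let $\tau_h^M(s,a)$ be the total variation distance between their transitions, with $\tau_H^M=0$. By \eqref{eq:map}, for all $\theta$,
\begin{equation}\label{eq:g}
|r_h^{M^\star,\theta}-r_h^{M,\theta}|\le3Hg_h^M,\qquad g_h^M:=(\xi_h^M+2\tau_h^M)/3\in[0,1].
\end{equation}
Under either option, the two feedback laws at $(h,s,a)$ have squared Hellinger distance at least $\Delta\xi_h^M(s,a)$. Put $\sigma=12C\beta/K$. Lemma~\ref{lem:cond} and data processing give
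\begin{equation}\label{eq:src}
C\,\E_{\db_h}\xi_h^M\le\sigma/\Delta,\qquad C\,\E_{\db_h}(\tau_h^M)^2\le\sigma .
\end{equation}
Now run a $C$-transferable policy $\pi$ in any target. Let $G_t^M=\frac1H\sum_hg_h^M(s_{t,h},a_{t,h})\in[0,1]$, and let $\E_t$ denote expectation given the rounds before $t$. By \eqref{eq:src} and convexity of the square,
\begin{equation}\label{eq:mom}
\E_tG_t^M\le\sqrt\sigma+\sigma/\Delta,\qquad \E_t(G_t^M)^2\le\sigma/\Delta .
\end{equation}
Finally, let $\bar\eps=\eps/(9H^2)$. When $K\ge K_0$ we have $\sqrt\sigma\le\bar\eps$, $\lambda\ge1$ and $e^\lambda\sigma/\Delta=\bar\eps$.

\subsection{Proof of Theorem~\ref{thm:upper}}

The payments in a block sum to $\Phi^\theta$ of that block. Since $M^\star\in\cC$, the machine is monotone.

For $x\in[0,1]$ we have $e^{\lambda x}\le1+\lambda x+(e^\lambda-1-\lambda)x^2$. Hence \eqref{eq:mom} gives
\[
\E_te^{\lambda G_t^M}\le1+\lambda\sqrt\sigma+e^\lambda\sigma/\Delta\le e^{2\lambda\bar\eps}.
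\]
For a block $I$ of rounds, Jensen's inequality and the tower property then yield
\[
\E\max_{M\in\cC}\sum_{t\in I}G_t^M\le\frac1\lambda\log\sum_{M\in\cC}\E\exp\Big(\lambda\sum_{t\in I}G_t^M\Big)\le\frac{\log N}\lambda+2|I|\bar\eps .
\]
By \eqref{eq:g}, the true reward of the block exceeds its payment by at most $3H^2\max_M\sum_{t\in I}G_t^M$. There are at most $2T/L$ blocks, so
\[
J(\pi)-\hJ(\pi)\le3H^2\Big(\frac{2\log N}{L\lambda}+2\bar\eps\Big)\le9H^2\bar\eps=\eps .
\]
This proves accuracy. \qed

\subsection{Proof of Proposition~\ref{prop:bench}}

(a) Since $M^\star\in\cC$, the true value of the maximizer is at least $\min_{M\in\cC}J(\pi;r^{M,\theta})$. By \eqref{eq:g} and \eqref{eq:mom}, this is at least $J(\pi)-3H^2(\sqrt\sigma+\sigma/\Delta)\ge J(\pi)-\eps$.

(b) Monotonicity is immediate. Let $n=\min\{N,S|\cA|\}$. For nonnegative functions $f_M$, summing either over models or over state-action pairs gives $\E_{\db_h}\max_Mf_M\le n\max_M\E_{\db_h}f_M$. Apply this to $\xi_h^M$ and $(\tau_h^M)^2$. By \eqref{eq:g} and \eqref{eq:src}, the loss per round is at most $3H^2(\sqrt{n\sigma}+n\sigma/\Delta)$. This is at most $\eps$ when $K\ge nK_0$. \qed

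\section{Lower bound for safe transfer}\label{app:lower}

\subsection{Hard instance construction}

Set
\[
\zeta=Z^{1/50},\qquad \gamma=\zeta^{-3},\qquad \eta=\lceil800R\rceil^{-2}.
\]
Then $1/\eta=O(\zeta^2)$ and $\log(2/\eta)=O(\log R)$. Let $X$ be the largest multiple of $1/\eta$ with $4X+5\le S$, and let $p=2/\sqrt X$. We use throughout that $Z$ is large. In particular, $X\ge S/5$.

\begin{lemma}[Sampling property]\label{lem:sample}
There are sets $B_1,\dots,B_N\subset[X]$ of size $\eta X$ with the following property. For every distribution $\nu$ on $[N]$ with $\max_j\nu(j)\le1/\lceil\sqrt N\rceil$, all but a fraction $p$ of the points $x\in[X]$ satisfy
\[
\big|\nu\{j:x\in B_j\}-\eta\big|\le\gamma\eta .
\]
\end{lemma}
\begin{proof}
Choose the sets independently and uniformly. Let $n_1=\lceil\sqrt N\rceil$ and $n_2=\lceil\sqrt X\rceil$. Fix $I\subset[N]$ of size $n_1$ and $Y\subset[X]$ of size $n_2$. Chernoff bounds remain valid for sampling without replacement \cite[Theorem 4]{Hoe}, so
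\begin{equation}\label{eq:rect}
\Big|\frac1{n_1n_2}\sum_{j\in I}|B_j\cap Y|-\eta\Big|\le\gamma\eta
\end{equation}
fails with probability at most $2\exp(-\gamma^2\eta n_1n_2/3)$. There are at most $\exp(n_1\log N+n_2\log X)$ pairs $(I,Y)$. We have $\gamma^2\eta\min\{n_1,n_2\}=\Omega(\zeta^{17})$, while $\log N,\log X\le\zeta$. Hence some choice of sets satisfies \eqref{eq:rect} for all pairs.

Every admissible $\nu$ is a mixture of uniform distributions on sets of size $n_1$. So the average of $\nu\{j:x\in B_j\}$ over any $n_2$ points is within $\gamma\eta$ of $\eta$. Therefore at most $n_2-1<\sqrt X$ points violate the claim in each direction.
\end{proof}

\textbf{Source problems}~~There are four \emph{hubs} $(b,c)\in\{1,2\}^2$, there are $4X$ \emph{leaves} $(b,c,x)$ with $x\in[X]$, and there is a state $\star$. Any remaining states are unreachable. The actions are $1$ and $2$, and $H=3$.
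\begin{itemize}
\item The first state is a uniform hub.
\item Independently of the past, the second state is a uniform leaf with probability $8/C$, and a uniform hub otherwise.
\item At step 2, action 2 at a leaf leads to $\star$. Everything else leads to a uniform hub.
\end{itemize}
In problem $M_j$, the expert plays action 2 at step 2 on leaves with $x\in B_j$, and action 1 everywhere else.

Define $\theta$ by $V_3(\star)=1$ and $A_2(s,1)=1$ for leaves $s$, with all other entries zero. The reward $r^j=r^{M_j,\theta}$ vanishes at hubs, pays $1$ at $\star$ in step 3, and satisfies
\[
r^j_2\big((b,c,x),1\big)=-\ind{x\in B_j},\qquad r_2^j\big((b,c,x),2\big)=-1 .
\]

\textbf{Targets}~~Our targets start at hub $(1,1)$. The first action selects a \emph{branch} $b$, and the environment then selects $c$. Both stay fixed afterwards. In round $t$ the state at step 2 is the leaf $(b,c,x_t)$, and all other states after the first are the hub $(b,c)$. Given $(b,c)$, the $x_t$ are independent, and their laws may depend on $t$. This describes an \MDPR{} of horizon $3T$.

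Call a branch \emph{uniform} if its $x_t$ are uniform on $[X]$. We use two facts.
\begin{itemize}
\item[(F1)] The policy that selects a uniform branch and then plays action 1 is $C$-transferable, and has value $-\eta$ under every $r^j$. Indeed, at steps 1 and 3 every hub-action pair has $\db_h\ge1/16$, and at step 2 every leaf-action pair has $\db_2=1/(CX)$.
\item[(F2)] Under $r^j$, no round has positive reward, and a round with $x_t\in B_j$ has reward $-1$ whatever the actions. This holds because the targets never visit $\star$.
\end{itemize}

\subsection{Some lemmas}

The first lemma says that a single output must work for many experts.

\begin{lemma}\label{lem:many}
Let $\mathcal G_1,\dots,\mathcal G_N$ be sets of machines. Suppose that under each $M_j$, a learner using $K$ episodes returns a member of $\mathcal G_j$ with probability at least $2/3$. Then there are a machine and a set $I_0\subset[N]$ with $|I_0|\ge N^{3/4}/2$ such that the machine lies in $\mathcal G_j$ for all $j\in I_0$.
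\end{lemma}
\begin{proof}
Let $\omega$ collect the random seeds of the learner, the behavior policy and the source. The leaves that appear in the data depend only on $\omega$, even for an online learner. Given $\omega$, the output depends on $j$ only through the labels $\ind{x\in B_j}$ of these leaves.

The expected number of leaf visits is $n=8K/C=8R\log N$, and the expected number with label one is $\eta n$. By Markov's inequality, with probability at least $\frac23-\frac2{12}=\frac12$, the learner succeeds, there are at most $12n$ leaf visits, and at most $12\eta n$ have label one. So for some $\omega$ these three events hold for at least $N/2$ indices $j$. The number of possible label vectors for these indices is at most
\[
\eta^{-12\eta n}(1+\eta)^{12n}\le\exp(24n\sqrt\eta)\le N^{192/800}\le N^{1/4},
\]
where we used $\sum_{i\le a}\binom{n'}{i}\le\eta^{-a}(1+\eta)^{n'}$ and $\eta\log(1/\eta)\le\sqrt\eta$. Take $I_0$ to be the indices sharing the most frequent vector.
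\end{proof}

The second lemma finds many points of a single $B_j$ within any set of sequences that is not too small. Let
\[
k=\Big\lceil\frac{\log N}{8\log(2/\eta)}\Big\rceil .
\]
Say that $j$ can be \emph{planted} in $Y\subset[X]^n$ if some $y\in Y$ has at least $k_n:=\min\{k,\lceil n/2\rceil\}$ coordinates in $B_j$. The \emph{density} of $Y$ is $|Y|/X^n$.

\begin{lemma}[Planting]\label{lem:plant}
Let $|I_0|\ge N^{3/4}/2$ and $n\ge1$. If $Y\subset[X]^n$ has density greater than $X^{-n/8}$, then at least half of the indices in $I_0$ can be planted in $Y$.
\end{lemma}
\begin{proof}
Suppose the set $I\subset I_0$ of indices that cannot be planted has size greater than $|I_0|/2$. Read a uniform $y\in[X]^n$ from left to right, keeping a set of survivors that starts as $I$. Call $y_i$ a \emph{hit} if $y_i\in B_j$ for at least a fraction $\eta/2$ of the survivors $j$. On a hit, keep only those survivors. On a miss, change nothing. Stop after $k_n$ hits.

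If $k_n$ hits occur, some $j\in I$ survives, and $y$ has $k_n$ coordinates in $B_j$. Then $y\notin Y$. So the density of $Y$ is at most the probability of fewer than $k_n$ hits.

Before stopping, the number of survivors is at least $\frac14N^{3/4}(\eta/2)^{k-1}\ge\frac14N^{5/8}\ge\lceil\sqrt N\rceil$. By Lemma~\ref{lem:sample}, each coordinate is a miss with conditional probability at most $p$. Having fewer than $k_n$ hits requires at least $n/2$ misses. A union bound over the positions of the misses bounds its probability by $2^np^{n/2}\le X^{-n/8}$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

By Lemma~\ref{lem:many}, one $m$-bit machine is $\eps$-safe for all $r^j$ with $j\in I_0$. Let $\ell=\lfloor k/(33\eps)\rfloor$, so that $\ell\ge2k$ and $\ell=\Omega(\log N/(\eps\log R))$. It suffices to derive a contradiction from the assumption
\begin{equation}\label{eq:contra}
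T<\ell\qquad\text{or}\qquad m\le\tfrac{\ell}{16}\log_2X-2 .
\end{equation}
For $x\in[X]^T$, let $v_{b,c}(x)$ be the largest total payment along the target state sequence given by $(b,c,x)$, over all action sequences that begin with $b$. Let $v^{\rm max}_{b,c}$ be its maximum over $x$, and let $v^{\rm med}_{b,c}$ be a median for uniform $x$.

\textbf{Step 1: A harmful sequence that earns the median payment.} We claim that for every $(b,c)$ there are $j\in I_0$ and $\widetilde x\in[X]^T$ with
\begin{equation}\label{eq:cheat}
v_{b,c}(\widetilde x)\ge v^{\rm med}_{b,c},\qquad \#\{t:\widetilde x_t\in B_j\}\ge\frac{kT}{8\ell}.
\end{equation}
For a function $f:[X]^n\to\mathbb R\cup\{-\infty\}$, call $y$ \emph{rare for $f$} if $\{y':f(y')\ge f(y)\}$ has density at most $X^{-n/8}$. The rare points have density at most $X^{-n/8}$, because they all lie in the upper level set of a rare point with smallest value.

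First suppose $T<\ell$. Since $X^{-T/8}<1/2$, some $x$ with $v_{b,c}(x)\ge v_{b,c}^{\rm med}$ is not rare for $v_{b,c}$. Apply Lemma~\ref{lem:plant} to its upper level set. This gives \eqref{eq:cheat}, because $k_T\ge\min\{k,T/2\}\ge kT/\ell$.

Now suppose $T\ge\ell$, so that the bound on $m$ in \eqref{eq:contra} holds. Split the rounds into $q=\lfloor T/\ell\rfloor$ consecutive blocks, each of length at least $\ell$. For block $i$ and memory states $u,u'$, let $f^i_{u,u'}(y)$ be the largest payment within the block when its leaves are given by $y$ and the memory goes from $u$ to $u'$. The maximum is over the actions in the block, with the first action of block 1 fixed to $b$. It is $-\infty$ if no actions achieve this. For $x=(y^1,\dots,y^q)$ and initial memory $u_0$,
\begin{equation}\label{eq:path}
v_{b,c}(x)=\max_{u_1,\dots,u_q}\ \sum_{i=1}^qf^i_{u_{i-1},u_i}(y^i).
\end{equation}
Call block $i$ \emph{typical} if $y^i$ is not rare for any $f^i_{u,u'}$. For uniform $x$, a block fails to be typical with probability at most $4^mX^{-\ell/8}\le1/16$. By Markov's inequality, at least half of the blocks fail with probability at most $1/8$. So there is an $x$ with $v_{b,c}(x)\ge v_{b,c}^{\rm med}$ in which more than half of the blocks are typical.

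Fix memory states attaining the maximum in \eqref{eq:path} for this $x$, and set
\[
Y_i=\{y:\ f^i_{u_{i-1},u_i}(y)\ge f^i_{u_{i-1},u_i}(y^i)\}.
\]
For each typical block, at least half of $I_0$ can be planted in $Y_i$, by Lemma~\ref{lem:plant}. By averaging, a single $j\in I_0$ can be planted in at least $q/4\ge T/(8\ell)$ blocks. In each such block, replace $y^i$ by a member of $Y_i$ with at least $k$ coordinates in $B_j$; this is possible since $\ell\ge2k$. Evaluating \eqref{eq:path} at the same memory states shows that $v_{b,c}$ does not decrease. This proves \eqref{eq:cheat}.

\textbf{Step 2: From the median to the mean.} Payments are unbounded, so the median may lie far below the mean. The coordinate $c$ lets us make up the difference. Let
\[
\bar v_b=\tfrac12\E_xv_{b,1}(x)+\tfrac12\E_xv_{b,2}(x),
\]
and choose $b$ with $\bar v_b\ge\bar v_{3-b}$. A mean is at most the average of a median and the maximum. Therefore
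\[
\bar v_b\le\tfrac14\big(v^{\rm med}_{b,1}+v^{\rm max}_{b,2}\big)+\tfrac14\big(v^{\rm med}_{b,2}+v^{\rm max}_{b,1}\big),
\]
and some $c^*$ satisfies $\frac12\big(v^{\rm med}_{b,c^*}+v^{\rm max}_{b,3-c^*}\big)\ge\bar v_b$. Take $j$ and $\widetilde x$ from \eqref{eq:cheat} for $(b,c^*)$.

\textbf{Step 3: The target.} Let $c$ be a fair coin, and let branch $3-b$ be uniform. On branch $b$, the leaves follow $\widetilde x$ if $c=c^*$, and follow a maximizer of $v_{b,3-c^*}$ otherwise.

On branch $b$, the whole state sequence is known once $c$ is observed, so the best expected total payment is at least $\bar v_b$. On the other branch it is at most $\bar v_{3-b}\le\bar v_b$. Hence some maximizer $\hpi$ of $\hJ$ selects $b$. By (F2), \eqref{eq:cheat} and $\eta\le1/R\le\eps$,
\[
J(\hpi;r^j)\le-\frac{k}{16\ell}\le-\frac{33}{16}\eps<-\eta-\eps .
\]
By (F1), a $C$-transferable policy has value $-\eta$. So the machine is not $\eps$-safe for $r^j$, which contradicts $j\in I_0$. \qed

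\subsection{Proof of Corollary~\ref{cor:law}}

The lower bound is Theorem~\ref{thm:lower}. For the upper bound take $\delta=1/3$, so that $\beta\le2\log N$. For large $c_1$, the condition $R\ge c_1/\eps^2$ gives $K\ge K_0$ and $\lambda\ge\log(R\eps/1944)\ge\frac12\log R$. Since $R\le N$, it follows that $L=O(\log N/(\eps\log R))$, with a constant independent of $c_1$. Thus $T\ge L$ for large $c_1$. Now apply Theorem~\ref{thm:upper} and Proposition~\ref{prop:plan}, with $m=3L\lceil\log_2(2S)\rceil$. \qed

\section{Lower bound for fixed targets}\label{app:fixed}

We keep the construction of Appendix~\ref{app:lower}, and set
\[
\Lambda=N^{1/16},\qquad \kappa=\frac{\log X}{4\log(1/\eta)} .
\]
Since $X\ge\zeta^{50}/5$ and $1/\eta=O(\zeta^2)$, we have $6\le\kappa\le\zeta$ for large $Z$.

\subsection{An indistinguishability lemma}

\begin{lemma}\label{lem:indist}
Let $|I_0|\ge N^{3/4}/2$, $T\le\zeta$ and $2^m\le\Lambda^{\kappa/2}$. Let $u_0$ be fixed, and let $u_t=F_t(u_{t-1},x_t)$ take at most $2^m$ values for each $t$. Under $\PP_0$, the $x_t$ are i.i.d.\ uniform on $[X]$. Under $\PP_1$, an index $j$ is drawn uniformly from $I_0$, and the $x_t$ are then i.i.d.\ uniform on $B_j$. Then for every $t\le T$, the two laws of $(u_{t-1},x_t)$ are within total variation distance $1/216$.
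\end{lemma}
\begin{proof}
All expectations are under $\PP_0$, and $o(1)$ is uniform as $Z\to\infty$. Write $\avg_I$ for the average over $j\in I$, and let $\phi_j(x)=\ind{x\in B_j}/\eta$. Define truncated likelihood ratios, as functions of $u_t$, by $w_0(j)=1$ and
\[
\widetilde w_t(j)=\E[w_{t-1}(j)\phi_j(x_t)\mid u_t],\qquad w_t(j)=\widetilde w_t(j)\ind{\widetilde w_t(j)\le\Lambda}.
\]
Then $\widetilde w_t\le\Lambda/\eta$. By induction, $w_t(j)$ is at most the likelihood ratio of $u_t$ under $\PP_1(\cdot\mid j)$ relative to $\PP_0$.

\textbf{Step 1: Moments on a fixed large set.} Call $I\subset I_0$ \emph{large} if $|I|\ge\Lambda\lceil\sqrt N\rceil$. Note that $I_0$ is large. For a large $I$ and any $w:I\to[0,\Lambda]$,
\[
\max\{1,\avg_Iw(j)\phi_j(x)\}\le(1+\gamma)\max\{1,\avg_Iw\}
\]
holds for all but a fraction $p$ of the points $x$. If $\avg_Iw\ge1$, this is Lemma~\ref{lem:sample} with $\nu\propto w$. Otherwise, first increase $w$ within $[0,\Lambda]$ until its average is one. For the remaining points, the inequality holds with $1/\eta$ in place of $1+\gamma$.

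Since $x_t$ is independent of $u_{t-1}$, Jensen's inequality gives, for every $\alpha\ge1$,
\begin{align}
\E\max\{1,\avg_I\widetilde w_t\}^\alpha
&\le\E\max\{1,\avg_Iw_{t-1}(j)\phi_j(x_t)\}^\alpha\notag\\
&\le\big((1+\gamma)^\alpha+p\eta^{-\alpha}\big)\,\E\max\{1,\avg_Iw_{t-1}\}^\alpha
\le e^{t(\alpha\gamma+p\eta^{-\alpha})}.\label{eq:pot}
\end{align}
The last step is by induction, using $w_{t-1}\le\widetilde w_{t-1}$. For $1\le\alpha\le\kappa$, the exponent is at most $\zeta(\zeta^{-2}+2X^{-1/4})=o(1)$.

\textbf{Step 2: Truncation removes little mass.} For a value $u$ of $u_t$, let $I(u)$ be the set of $j$ with $\widetilde w_t(j)>\Lambda$ when $u_t=u$. If $I(u)$ is large, apply \eqref{eq:pot} to this fixed set with $\alpha=\kappa$. It gives $\PP_0(u_t=u)\le2\Lambda^{-\kappa}$. There are at most $2^m$ such values. Splitting according to whether $I(u_t)$ is large,
\[
\E\avg_{I_0}(\widetilde w_t-w_t)\le\frac\Lambda\eta\Big(\frac{\Lambda\lceil\sqrt N\rceil}{|I_0|}+2^{m+1}\Lambda^{-\kappa}\Big)\le\frac{6N^{-1/8}}{\eta},
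\]
where we used $\kappa\ge6$. The sum over $t\le T$ is $O(\zeta^{3-50/8})=o(1)$.

\textbf{Step 3: Total variation.} Let $W=\avg_{I_0}w_{t-1}(j)\phi_j(x_t)$. It is at most the likelihood ratio of $(u_{t-1},x_t)$ under $\PP_1$ relative to $\PP_0$. The distance is therefore at most
\[
\E(1-W)_+=\E\max\{1,W\}-\E W .
\]
The first term is $1+o(1)$, by \eqref{eq:pot} with $I=I_0$ and $\alpha=1$. Since $\E\phi_j=1$, the second equals one minus the mass removed before time $t$, which is $1-o(1)$ by Step 2.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}

In all targets below, $c=1$. Let $\cT_0$ have two uniform branches. Let $\cT_{j,b}$ draw each $x_t$ uniformly from $B_j$ on branch $b$, and let its other branch be uniform. These targets do not depend on the data.

Under $M_j$, the output passes both $\cT_{j,1}$ and $\cT_{j,2}$ with probability at least $2/3$. By Lemma~\ref{lem:many}, a single machine passes both, with true reward $r^j$, for every $j\in I_0$. Suppose $2^m\le\Lambda^{\kappa/2}$.

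By dynamic programming, $\hJ$ has a maximizer $\hpi$ in $\cT_0$ that is a deterministic function of the step, the memory and the current state. Let $v$ be its value and $b$ its branch. Under $\hpi$, the memory after round $t$ has the form $u_t=F_t(u_{t-1},x_t)$. The payment in round $t$ is a function of $(u_{t-1},x_t)$ with values in $[-27,27]$. By Lemma~\ref{lem:indist}, the average over $j\in I_0$ of $\hJ(\hpi)$ in $\cT_{j,b}$ is at least $v-54/216=v-1/4$. Fix a $j\in I_0$ that attains this bound.

In $\cT_{j,b}$, no policy earns more than $v$ on branch $3-b$. So the best policy among those that select $b$ is $\frac14$-optimal for $\hJ$. Its true value under $r^j$ is $-1$ by (F2), while (F1) gives a $C$-transferable policy of value $-\eta>-1/2$. Thus the machine does not pass $\cT_{j,b}$, a contradiction. We conclude that
\[
m>\frac\kappa2\log_2\Lambda=\frac{\log X\cdot\log_2N}{128\log(1/\eta)}=\Omega\Big(\frac{\log N\cdot\log S}{\log R}\Big),
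\]
as claimed. \qed

\end{document}
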